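\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{times}

\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Op}{\mathcal{O}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{The price of necessity in bimodal logics\\ with contingency and accident}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over serial models, necessity can be defined from contingency and accident, but the definition repeats its argument. We determine when the resulting growth of formulas can be avoided. For the nine serial classes of the modal cube, with $\neg$ and $\land$ as connectives, necessity can be eliminated at polynomial cost if the class is transitive or Euclidean, and costs $2^{\Theta(n)}$ in the worst case otherwise. Over reflexive models, every formula of contingency and accident equivalent to $(\Box\Diamond\Box)^np$ has at least $2^n$ occurrences of variables, even if all truth functions are admitted as connectives. By the same method, each of necessity, contingency and accident is exponentially more succinct over reflexive models than the other two together.
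\end{abstract}

\section{Introduction}

A proposition is contingent ($\nabla$) when both it and its negation are possible, and accidental ($\bullet$) when it holds although its negation is possible. The logic of the first notion begins with Montgomery and Routley~\cite{MR}, and that of the second with Marcos~\cite{Marcos}. A recurring question about both is how much of necessity they retain. Fan, Wang and van Ditmarsch~\cite{FWD} recover $\Box$ from $\nabla$ at worlds where something is contingent. Fan~\cite{Fan} puts the two operators into one language $\La(\nabla,\bullet)$ and bases his completeness proofs on the schema
$$\bullet\psi\to(\Box\phi\lra\neg\nabla\phi\land\neg{\bullet}(\neg\psi\to\phi)).\eqno{\bf (NAD)}$$
He also notes that over reflexive models the languages $\La(\nabla)$, $\La(\bullet)$, $\La(\nabla,\bullet)$ and $\La(\Diamond)$ all have the same expressive power.

How far can these results be improved? Over serial models the hypothesis of {\bf NAD} can be removed, by using another defining formula (Fact~\ref{fact.def}). Like {\bf NAD}, that formula contains several copies of $\phi$, so translating from the inside out produces exponentially long formulas. This alone does not show that long formulas are needed. For instance, over reflexive models $\Box^np$ is equivalent to the conjunction of $p$ and the formulas $(\neg\nabla)^ip$ for $1\le i\le n$, which has quadratic length. We shall also see that over transitive serial models {\em every} formula has a short translation.

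The closest earlier result goes in the opposite direction. Van Ditmarsch, Fan, van der Hoek and Iliev~\cite{DFHI} prove that contingency logic is exponentially more succinct than standard modal logic. Fern\'andez-Duque and Iliev~\cite{FDI} prove such a gap between the closure and limit-point operators of topology. Berkholz, Kuske and Schwarz~\cite{BKS} show that a primitive biconditional makes modal logic exponentially more succinct over reflexive models, though not over $\mathcal{S}5$-models, and Pfau~\cite{Pfau} extends the gap to reflexive symmetric models. In each case the long formulas belong to a language whose modalities are normal. Here the long formulas may use $\nabla$ and $\bullet$, each of which already uses its argument twice. We know of no earlier superpolynomial lower bound for eliminating necessity in favour of either operator.

We prove the following.
\begin{enumerate}
\item A lemma that turns a check on a finite configuration of worlds into an exponential lower bound (Sec.~\ref{sec.towers}).
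\item Over reflexive models, $(\Box\Diamond\Box)^np$ needs $2^n$ occurrences of variables in $\La(\nabla,\bullet)$, whatever Boolean connectives are added (Sec.~\ref{sec.nec}).
\item Over reflexive models, each of $\Diamond,\nabla,\bullet$ is exponentially more succinct than the other two together, again whatever Boolean connectives are added to the latter (Sec.~\ref{sec.other}).
\item With the connectives $\neg$ and $\land$, eliminating necessity remains exponential over reflexive symmetric models (Sec.~\ref{sec.sym}).
\item It is polynomial over serial models that are transitive or Euclidean (Sec.~\ref{sec.trans}). This completes the classification for the modal cube (Sec.~\ref{sec.cube}).
\end{enumerate}

\section{Syntax and semantics}\label{sec.syntax}

\begin{definition}
For $\Op\subseteq\{\Diamond,\nabla,\bullet\}$, the formulas of $\La(\Op)$ are built from propositional variables by $\neg$, $\land$ and the operators in $\Op$. The language $\La^+(\Op)$ has, in addition, a primitive connective for every truth function of positive arity. The {\em length} $|\phi|$ and the {\em height} of $\phi$ are the number of nodes and the height of its syntax tree. We write $\#\phi$ for the number of occurrences of variables in $\phi$.
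\end{definition}

We use $\lor$ and $\to$ as abbreviations, and write $\Box$, $\Delta$, $\circ$ for $\neg\Diamond\neg$, $\neg\nabla$, $\neg\bullet$.

Let $\M=\lr{S,R,V}$ be a Kripke model. We say that $x$ {\em sees} the members of $R(x)=\{y\mid xRy\}$, and put $R(C)=\bigcup_{x\in C}R(x)$. A set $A\subseteq S$ {\em splits} $C$ if $C$ meets both $A$ and its complement. Otherwise $A$ is {\em constant} on $C$. We identify a formula with its truth set when the model is fixed. The operators act on truth sets as follows:
\[
\begin{array}{|lll|}
\hline
x\in\Diamond A&\iff&R(x)\cap A\neq\emptyset\\
x\in\nabla A&\iff&A\text{ splits }R(x)\\
x\in\bullet A&\iff&x\in A\text{ and }R(x)\not\subseteq A\\
\hline
\end{array}
\]

\begin{fact}\label{fact.def}
\begin{enumerate}
\item[(i)] $\Diamond\phi\lra\nabla\phi\lor{\bullet}\neg\phi\lor(\phi\land{\circ}\phi)$ is valid on serial models.
\item[(ii)] $\Diamond\phi\lra\phi\lor\nabla\phi$ and $\Diamond\phi\lra\phi\lor{\bullet}\neg\phi$ are valid on reflexive models.
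\end{enumerate}
\end{fact}

\begin{proof}
In (i), each disjunct implies $\Diamond\phi$, the last by seriality. Conversely, if $\Diamond\phi$ holds and $\nabla\phi$ fails, then $\Box\phi$ holds. The second or third disjunct is then true, according as $\phi$ is false or true. Item (ii) is immediate.
\end{proof}

We claim no novelty for this fact.\footnote{The arXiv version of~\cite{Fan} states in Sec.~3 that $\La(\nabla,\bullet)$ is less expressive than $\La(\Diamond)$ on serial models. The two pointed models used there are distinguished by ${\bullet}\Delta p$. The expressivity results are revisited in~\cite{Fan21}.} Let $\tau:\La(\Diamond)\to\La(\nabla,\bullet)$ be the translation obtained by applying (i) from the inside out. It multiplies height by at most a constant, so $|\tau(\phi)|\le 2^{O(|\phi|)}$.

A {\em pattern} $P\mid Q$ is a pair of disjoint nonempty sets of worlds. A set $A$ {\em shows} this pattern if $A\cap(P\cup Q)$ is $P$ or $Q$. Thus $A$ and its complement show the same patterns. We omit set braces in patterns. A nonempty set is {\em connected} if each of its members reaches every other by an $R$-path inside the set.

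\begin{lemma}\label{lem.zero}
Let $\M$ be reflexive, $A\subseteq S$ and $O\in\{\nabla,\bullet\}$.
\begin{enumerate}
\item[(a)] If $x\in OA$, then $A$ splits $R(x)$.
\item[(b)] $\bullet A\subseteq A$, and there is no $x$ with $R(x)\subseteq\bullet A$.
\item[(c)] If $C$ is connected and disjoint from $OA$, then either $A$ is constant on $R(C)$, or $O=\bullet$ and $A\cap C=\emptyset$.
\item[(d)] If moreover $\emptyset\ne D\subseteq OA$ and $A$ does not show $C\mid D$, then $A$ is constant on $R(C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) holds because $x\in R(x)$. Item (b) is Fitch's argument~\cite{Fitch}: if $R(x)\subseteq\bullet A$, then $x\in\bullet A$ and $R(x)\subseteq A$, which is impossible.

For (c), first let $O=\nabla$. Then $A$ is constant on $R(x)$ for each $x\in C$, and $R(x)$ meets $R(y)$ whenever $xRy$. So $A$ is constant on $R(C)$. Now let $O=\bullet$. If $x\in A\cap C$, then $R(x)\subseteq A$. Following paths in $C$, we obtain $R(C)\subseteq A$ as soon as $A$ meets $C$. Item (d) follows from (b) and (c).
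\end{proof}

\section{Towers}\label{sec.towers}

Our models consist of $n$ copies of one configuration, stacked so that each copy receives a pair of worlds from below and passes a pair upwards. We arrange that distinguishing the upper pair requires two disjoint subformulas, each about as large as is needed for the lower pair.

\begin{definition}[Tower]
A {\em tower of height $n\ge1$} is a reflexive model whose worlds are partitioned into {\em levels} $0,\dots,n$, and whose levels are partitioned into {\em blocks}. Level $k$ has a two-element block $U_k=\{u_k,v_k\}$. Each level $k\geq1$ has a world $z_k\notin U_k$ and a list of patterns made of worlds of that level. For $k\ge1$ we require:
\begin{enumerate}
\item[(T1)] Every variable is constant on every block of level $k$.
\item[(T2)] Two worlds in one block of level $k$ have successors in the same blocks. Outside $U_{k-1}$, they have the same successors of level less than $k$.
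\item[(T3)] If we disregard $U_k$ and the levels above $k$, then $R(u_k)=R(v_k)\cup\{z_k\}$. Some pattern of level $k$ has the form $z_k\mid Q$ with $Q\subseteq R(v_k)$.
\item[(T4)] A block that meets one side of a listed pattern also meets the other.
\end{enumerate}
For $1\le k\le n$, a set is {\em $k$-tame} if it is constant on $U_k$, is constant on every block of level greater than $k$, and shows no pattern of level $k$. An operator $O$ is {\em harmless} if, for every $k$ and every $k$-tame $A$, the set $OA$ shows no pattern of level $k$.
\end{definition}

\begin{lemma}[Tower Lemma]\label{lem.tower}
Suppose that all operators in $\Op$ are harmless in a tower of height $n$. If $\theta\in\La(\Op)$ has different truth values at $u_n$ and $v_n$, then $\#\theta\ge2^n$. If every listed pattern lies within a single block, the same holds for $\theta\in\La^+(\Op)$.
\end{lemma}

\begin{proof}
We show by induction on $\theta$, for all $1\le k\le n$ at once, that $\theta$ is $k$-tame whenever $\#\theta<2^k$. The case $k=n$ gives the lemma.
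\begin{itemize}
\item Case of a variable. Use (T1) and (T4).

\item Case $O\psi$. By the induction hypothesis the truth set $A$ of $\psi$ is $k$-tame, so $OA$ shows no pattern of level $k$. Whether $x\in OA$ depends only on the value of $A$ at $x$ and on the set of values that $A$ takes on $R(x)$.

Consider a block of level $l>k$. The set $A$ is constant on $U_{l-1}$ and on every block of level at least $l$. So by (T2) all worlds of the block see the same values, and $OA$ is constant on it.

Now consider $U_k$. Its two worlds see the same values on the higher levels, by (T2), and on $U_k$, by reflexivity. By (T3), the only remaining difference is that $u_k$ sees $z_k$. As $A$ does not show $z_k\mid Q$, the value at $z_k$ also occurs in $Q\subseteq R(v_k)$. Hence $OA$ is constant on $U_k$.

\item Case $f(\theta_1,\dots,\theta_r)$, with $f$ a connective. Each $\theta_i$ is $k$-tame, so $\theta$ is constant on the required blocks. At most one argument has $2^{k-1}$ or more occurrences of variables. We may therefore assume $\#\theta_i<2^{k-1}$ for $i\ge2$; when $k=1$, this means that $r=1$. The formulas $\theta_2,\dots,\theta_r$ are $(k-1)$-tame, hence constant on every block of level $k$. On each such block, then, $\theta$ is constant or agrees with $\theta_1$ or with $\neg\theta_1$.

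Suppose that $\theta$ shows a pattern of level $k$. By (T4), it splits each block that meets the pattern. If there is only one such block, then $\theta_1$ shows the pattern too. If $f$ is $\neg$ or $\land$, the choice between $\theta_1$ and $\neg\theta_1$ is the same on all these blocks, and again $\theta_1$ shows the pattern. Both contradict the tameness of $\theta_1$.\qedhere
\end{itemize}
\end{proof}

The halving in the last case is the usual argument behind the Horton--Strahler number of a tree. A related rank is used in~\cite[Sec.~3.1]{BKS} to prove upper bounds.

When describing level $k$ of a tower, we drop the index $k$ from its worlds outside $U_k$, and write $u,v$ for $u_{k-1},v_{k-1}$.

\section{Succinctness results}

\subsection{Necessity}\label{sec.nec}

\begin{theorem}\label{thm.main}
For each $n\ge1$ there is a reflexive model with $8n+2$ worlds, two of which are distinguished by $(\Box\Diamond\Box)^np$, but by no $\theta\in\La^+(\nabla,\bullet)$ with $\#\theta<2^n$. In particular, no such $\theta$ is equivalent to $(\Box\Diamond\Box)^np$ over reflexive models.
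\end{theorem}

\begin{proof}
Level $0$ is $U_0$, with $R(u_0)=U_0$ and $R(v_0)=\{v_0\}$. Level $k\geq1$ has the blocks $U_k$ and $X=\{z,g,h\}\cup W$, where $W=\{w_1,w_2,w_3\}$. Put $Q=X\setminus\{z\}$ and
\[
\begin{array}{ll}
R(z)=W\cup\{z,u\}\qquad\qquad&R(h)=\{h,g,v\}\\
R(w_1)=W\cup\{u,g\}&R(g)=\{g,w_1,v\}\\
R(w_2)=W\cup\{u,h\}&R(u_k)=X\cup\{u_k,v_k\}\\
R(w_3)=W\cup\{u,v\}&R(v_k)=Q\cup\{v_k\}.
\end{array}
\]
The only pattern of level $k$ is $z\mid Q$. The variable $p$ is false at $u_0$ only, and all other variables are false everywhere. Conditions (T1)--(T4) hold by inspection.

We first check that each $O\in\{\nabla,\bullet\}$ is harmless. Suppose that $OA$ shows $z\mid Q$ and $A$ does not. We use Lemma~\ref{lem.zero}(a) and (d).
\begin{itemize}
\item $OA\cap X=\{z\}$. The set $Q$ is connected, so $A$ is constant on $R(Q)=Q\cup\{u,v\}$. As $A$ splits $R(z)$, it has the opposite value at $z$. Then $A$ shows $z\mid Q$, a contradiction.
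\item $OA\cap X=Q$. Then $A$ is constant on $R(z)$. As it splits $R(w_1)$, $R(w_2)$ and $R(w_3)$, it has the opposite value at each of $g$, $h$ and $v$. So $A$ is constant on $R(h)$, although $h\in OA$. This is again a contradiction.
\end{itemize}

Let $\phi_k=(\Box\Diamond\Box)^kp$. We claim that $\phi_k$ is false at $u_k$, true on $R(v_k)$, and true on all levels above $k$. This is clear for $k=0$. Assume it for $k-1$, and consider only $u$, $v$ and the worlds of level at least $k$. Among these,
\begin{itemize}
\item $\Box\phi_{k-1}$ is false exactly on $W\cup\{z,u\}=R(z)$;
\item $\Diamond\Box\phi_{k-1}$ is false exactly at $z$, since $u$ sees $v$ and each $w_i$ sees $g$, $h$ or $v$.
\end{itemize}
So on the levels from $k$ upwards, $\phi_k$ is false exactly at the worlds that see $z$, namely $z$ and $u_k$. This proves the claim. Thus $\phi_n$ distinguishes $u_n$ from $v_n$, and Lemma~\ref{lem.tower} applies.
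\end{proof}

By Fact~\ref{fact.def}(ii), $8^n$ occurrences suffice for this formula. The bound is therefore optimal up to the base of the exponential.

\subsection{Contingency and accident}\label{sec.other}

In the next two towers, level $0$ consists of $U_0$ and a block $\{e\}$, with $R(e)=\{e\}$, $R(u_0)=\{u_0,e\}$ and $R(v_0)=\{v_0,e\}$. The variable $\psi_0=p$ is true at $u_0$ only. Each block $X$ of positive level is the truth set of a variable $\mathsf X$, and the remaining variables are false everywhere. In each tower we define formulas $\psi_k$ of length $O(k)$ that are true at $u_k$ only. Conditions (T1)--(T4) again hold by inspection.

\begin{proposition}\label{prop.acc}
There are formulas $\psi_n\in\La(\bullet)$ of length $O(n)$ such that every $\theta\in\La^+(\Diamond,\nabla)$ equivalent to $\psi_n$ over finite partial orders has $\#\theta\geq2^n$.
\end{proposition}

\begin{proof}
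Level $k$ has the blocks $X=\{z,a,b\}$ and $U_k$, and the pattern $z\mid a,b$. Let $L$ be the set of all worlds of lower level, and put
\[
\begin{array}{ll}
R(a)=\{a\}\cup(L\setminus\{v\})\qquad\qquad&R(u_k)=\{u_k,z,a,b\}\cup L\\
R(b)=\{b\}\cup(L\setminus\{u\})&R(v_k)=\{v_k,a,b\}\cup L\\
R(z)=\{z\}\cup R(a)\cup R(b).
\end{array}
\]
This relation is a partial order. Let $O\in\{\Diamond,\nabla\}$. As $R(a)\subseteq R(z)$, we cannot have $OA\cap X=\{a,b\}$. Suppose $OA\cap X=\{z\}$. Then $A$ is constant on $R(a)$ and on $R(b)$, with the same value because both contain $e$. It must have the opposite value at $z$, and so it shows $z\mid a,b$. Hence both operators are harmless.

Write $D\psi$ for ${\bullet}\neg\psi$, which holds at the worlds outside $\psi$ that see a $\psi$-world. Put
$$\psi_k=\mathsf U_k\land D(\mathsf X\land D(\mathsf X\land\neg D\psi_{k-1})).$$
From the inside out, the three conjunctions have the truth sets $\{b\}$, $\{z\}$ and $\{u_k\}$. Now apply Lemma~\ref{lem.tower}.
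\end{proof}

\begin{proposition}\label{prop.con}
There are formulas $\psi_n\in\La(\nabla)$ of length $O(n)$ such that every $\theta\in\La^+(\Diamond,\bullet)$ equivalent to $\psi_n$ over reflexive models has $\#\theta\geq2^n$.
\end{proposition}

\begin{proof}
Level $k$ has the blocks $X=\{a,b,c,d\}$, $Z=\{z,a',d'\}$ and $U_k$, with
\[
\begin{array}{lll}
R(a)=\{a,b,u\}&R(z)=Z\cup\{b,c\}&R(u_k)=\{u_k,z,a',d'\}\\
R(b)=\{a,b,c,u\}\quad&R(a')=R(z)\cup\{a\}\quad&R(v_k)=\{v_k,a',d'\}\\
R(c)=\{b,c,d,v\}&R(d')=R(z)\cup\{d\}\\
R(d)=\{c,d,v\}.
\end{array}
\]
The patterns are $z\mid a',d'$ and $a,d\mid b,c$. Let $A$ show neither, and let $O\in\{\Diamond,\bullet\}$.

Suppose that $OA$ shows the first pattern, and let $C$ be the side on which it is false. Then $A$ is constant on $R(C)$; for $\bullet$ this is Lemma~\ref{lem.zero}(d). If $C=\{a',d'\}$, we contradict $z\in OA$, since $R(z)\subseteq R(C)$. If $C=\{z\}$, then $A$ has the opposite value at $a$ and at $d$, and shows the second pattern.

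The set $\Diamond A$ cannot show the second pattern, because $R(a)\cup R(d)=R(b)\cup R(c)$. Suppose $\bullet A\cap X=\{a,d\}$. If $b\in A$, then $R(a)\subseteq R(b)\subseteq A$, contrary to $a\in\bullet A$. So $b\notin A$, and symmetrically $c\notin A$. Suppose instead $\bullet A\cap X=\{b,c\}$. If $a\in A$, then $R(b)=R(a)\cup\{c\}\subseteq A$, contrary to $b\in\bullet A$. So $a\notin A$, and symmetrically $d\notin A$. In both cases $A$ shows the second pattern. Hence both operators are harmless.

Put
$$\psi_k=\mathsf U_k\land\nabla(\mathsf Z\land\Delta(\mathsf X\land\Delta\nabla\psi_{k-1})).$$
The truth set of $\nabla\psi_{k-1}$ is $\{u,a,b\}$. Those of the three conjunctions are $\{a,d\}$, $\{z\}$ and $\{u_k\}$. Now apply Lemma~\ref{lem.tower}.
\end{proof}

Together with Theorem~\ref{thm.main}, these propositions give the following.

\begin{corollary}
Let $\Op,\Op'$ be nonempty subsets of $\{\Diamond,\nabla,\bullet\}$. Over reflexive models, $\La(\Op)$ and $\La(\Op')$ are equally expressive, but $\La(\Op)$ has a translation of subexponential length into $\La^+(\Op')$ if and only if $\Op\subseteq\Op'$.
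\end{corollary}

\section{Extensions}

\subsection{Symmetric models}\label{sec.sym}

In a symmetric model the upper blocks are visible from the lower ones, and a subformula can make use of them. We therefore need patterns that span several blocks. This is why the next theorem concerns $\La$ and not $\La^+$.

\begin{theorem}\label{thm.sym}
There are formulas $\psi_n\in\La(\Diamond)$ of length $O(n)$ such that every $\theta\in\La(\nabla,\bullet)$ equivalent to $\psi_n$ over reflexive symmetric models has $\#\theta\ge2^n$.
\end{theorem}

\begin{proof}
{\em The tower.} Level $0$ is $U_0$. Level $k\ge1$ has the blocks $U_k$ and
$$X=\{h,x,d,e,i,j\},\quad Y=\{y,a,t,s,c,r,w\},\quad Z=\{z,y',a',t',o\}.$$
Every world sees itself, and the worlds of $T=\{z,y',a',t'\}$ all see each other. The world $u$ is adjacent to $o$, and $v$ is adjacent to all of $T$. The world $u_k$ is adjacent to all of $Z$, and $v_k$ to all of $Z\setminus\{z\}$. The remaining adjacencies are listed below, each in both directions.
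\[
\begin{array}{|l|l||l|l||l|l|}
\hline
h&y&y&h,a,y'&z&s,r,w\\
x&j,a&a&x,i,y,t,r,a'&y'&y,w\\
d&e,w&t&j,a,r,w,t',o&a'&a\\
e&d,j,s,c&s&e,i,j,c,r,z,t',o&t'&t,s,r\\
i&a,s&c&e,s,o&o&t,s,c,r,w\\
j&x,e,t,s,r&r&j,a,t,s,w,z,t',o&&\\
&&w&d,t,r,z,y',o&&\\
\hline
\end{array}
\]
The valuation is as in Sec.~\ref{sec.other}. Put
$$B=\{h,x,i,j,y,a,t,r,w\},\qquad E=\{d,e,i,j,s,c,r,w\}.$$
Both sets are connected. The patterns of level $k$ are
\[
\begin{array}{llll}
(1)&z\mid y',a',t'\qquad\qquad&(5)&h,a,x,y'\mid E,z,y\\
(2)&y,a,t\mid s,r,w&(6)&y,a,x,y'\mid E,z,h\\
(3)&B\mid s,d&(7)&B,d,a'\mid s,e,y'.\\
(4)&h,a,t\mid E,y
\end{array}
\]
Conditions (T1)--(T4) can be read off from this description.

\medskip
\noindent{\em The short formulas.} Let $\psi_0=p$, and define in turn the following formulas. The truth sets on the right are computed from the table, assuming that $\psi_{k-1}$ is true at $u$ only.
\[
\begin{array}{ll}
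\alpha=\mathsf Y\land\Box(\mathsf Z\to\Diamond\psi_{k-1})\qquad&\{c\}\\
\beta=(\mathsf X\lor\mathsf Y)\land\Box\Diamond\Diamond\alpha&\{d,e,s,c\}\\
\gamma=\mathsf Z\land\Box(\mathsf Y\to\Diamond\beta)&\{z\}\\
\psi_k=\mathsf U_k\land\Diamond\gamma&\{u_k\}
\end{array}
\]
For the second line, note that within $X\cup Y\cup Z$ the formula $\Diamond\Diamond\alpha$ fails exactly on $\{h,x,y,a,y',a'\}$. The worlds of $X\cup Y$ that see this set are those of $B$. For the third line, $\Diamond\beta\cap Y=\{s,c,r,w\}$.

\medskip
\noindent{\em The operators are harmless.} Let $A$ be $k$-tame and $O\in\{\nabla,\bullet\}$, and suppose that $OA$ shows pattern $(m)$. We call this case $m$L if $OA$ is false on the left side of the pattern, and case $m$R if it is false on the right side. We refute all fourteen cases, using Lemma~\ref{lem.zero}.
\begin{itemize}
\item Cases 1R, 2R, 3L, 7L. The false side $C$ is connected, so $A$ is constant on $R(C)$ by (d). This contradicts (a), because, respectively,
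\[
\begin{array}{ll}
R(z)\subseteq R(y')\cup R(t'),\qquad&R(t)\subseteq R(r),\\
R(d)\subseteq R(j)\cup R(w),&R(y')\subseteq R(a')\cup B.
\end{array}
\]

\item Case 1L. By (d), $A$ is constant on $R(z)=T\cup\{s,r,w,v,u_k\}$. By tameness it has the same value at $v_k$. The only further worlds in $R(y')$, $R(a')$, $R(t')$ are $y$, $a$, $t$, respectively. By (a), $A$ has the opposite value at all three, and so shows (2).

\item Case 2L. By (d), $A$ is constant on $R(\{y,a,t\})=B\cup\{y',a',t',o\}$. It has the same value at $z$, since it does not show (1). The only further worlds in $R(r)$ and $R(w)$ are $s$ and $d$, respectively. By (a), $A$ shows (3).

\item Cases 4R, 5R, 6R. Let $C=E$ in the first case, and $C=E\cup\{z\}$ in the others. Then $C$ is connected, and $R(C)$ includes both $R(t)$ and $R(x)$. One of $t,x$ is in $OA$, so $A$ splits $R(C)$. By (c) and (b), $O=\bullet$, the set $A$ misses $C$, and $A$ includes the left side. In cases 4R and 5R, $h\in\bullet A$ gives $y\notin A$. In case 6R, $y\in\bullet A$ and $a,y'\in A$ give $h\notin A$. So $A$ shows the same pattern as $OA$.
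\end{itemize}
In the five remaining cases the true side includes $R(h)$ or $R(d)$. So $O=\nabla$ by (b). Thus $A$ is constant on $R(q)$ for each $q$ on the false side, and we may replace $A$ by its complement.
\begin{itemize}
\item Case 5L. The sets $R(h)$, $R(a)$, $R(y')$ all contain $y$, and together cover $R(y)$. So $A$ is constant on $R(y)$, contrary to $y\in\nabla A$.

\item Case 6L. Here $A$ is constant on $R(y)\supseteq R(h)$, contrary to $h\in\nabla A$.

\item Case 7R. Both $R(e)$ and $R(y')$ meet $R(s)$, and together they cover $R(d)$. So $A$ is constant on $R(d)$, contrary to $d\in\nabla A$.

\item Case 3R. The sets $R(s)$ and $R(d)$ share $e$, so we may assume that $A$ misses their union $E\cup\{z,t',o\}$. As $A$ splits $R(i)$ and $R(h)$, it contains $a$ and exactly one of $h,y$. If $t\in A$, then $A$ shows (2) or (4). If $t\notin A$, then splitting $R(j)$ and $R(w)$ gives $x,y'\in A$, and $A$ shows (5) or (6).

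\item Case 4L. Both $R(h)$ and $R(t)$ meet $R(a)$, so we may assume that $A$ misses their union $B\cup\{a',t',o\}$. Splitting $R(i)$ and $R(y)$ gives $s,y'\in A$. If $d\in A$, then $A$ shows (3). Otherwise splitting $R(d)$ gives $e\in A$, and $A$ shows (7).
\end{itemize}
Every case is impossible or contradicts the tameness of $A$. The theorem now follows from Lemma~\ref{lem.tower}.
\end{proof}

\subsection{Transitive and Euclidean models}\label{sec.trans}

The idea behind {\bf NAD} is that one known successor lets us recover necessity. Accordingly, we look for a formula $m$ such that every world sees an $m$-world, and such that the formulas to be translated have simple equivalents at $m$-worlds.

Call a model {\em uniform} if all its worlds have the same successors. The next lemma is Spira's balancing argument~\cite{Spira}. Berkholz, Kuske and Schwarz~\cite{BKS} treat the corresponding problem for $\mathcal{S}5$. We include a proof because our uniform models need not be reflexive.

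\begin{lemma}\label{lem.flat}
Every $\psi\in\La(\Diamond)$ is equivalent over uniform models to some $\psi^\flat\in\La(\Diamond)$ of height $O(1+\log|\psi|)$.
\end{lemma}

\begin{proof}
Treat $\top$ and $\bot$ as atoms until the end, and write $I(\alpha,\beta,\gamma)$ for $(\alpha\land\beta)\lor(\neg\alpha\land\gamma)$. Let $n=|\psi|>3$. Choose a minimal subformula occurrence $\alpha$ with $|\alpha|>n/3$, so that $|\alpha|\le2n/3+1$.

If $\alpha$ is not in the scope of a $\Diamond$, then $\psi$ is equivalent to $I(\alpha,\psi[\top/\alpha],\psi[\bot/\alpha])$. Otherwise let $\Diamond\beta$ be the innermost occurrence with $\alpha$ in its scope. In a uniform model $\Diamond\beta$ has the same value everywhere. So $\psi$ is equivalent there to
$$I\bigl(\Diamond I(\alpha,\beta[\top/\alpha],\beta[\bot/\alpha]),\ \psi[\top/\Diamond\beta],\ \psi[\bot/\Diamond\beta]\bigr).$$
In either case $\psi$ is obtained, by a context of bounded height, from formulas of length at most $2n/3+1$. Recursion gives the bound.
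\end{proof}

\begin{theorem}\label{thm.poly}
Over serial transitive models, and over serial Euclidean models, every $\phi\in\La(\Diamond)$ is equivalent to a formula of $\La(\nabla,\bullet)$ of length $|\phi|^{O(1)}$. Over reflexive transitive models, a formula of $\La(\nabla)$ of such length suffices.
\end{theorem}

\begin{proof}
Let $n=|\phi|$, and assume that $\Diamond$ occurs in $\phi$. A formula of height $O(\log n)$ has polynomial length, and so has its image under $\tau$.

In a Euclidean model, the submodel generated by any successor of a world is uniform. Hence $\Diamond\psi\lra\Diamond\psi^\flat$ is valid. It suffices to replace each outermost subformula $\Diamond\psi$ of $\phi$ by $\tau(\Diamond\psi^\flat)$.

Now let $\M$ be serial and transitive. Let $\Gamma$ consist of all subformulas of the formulas $\Diamond\psi^\flat$, where $\Diamond\psi$ ranges over the subformulas of $\phi$. Put
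$$m=\bigwedge_{\Diamond\gamma\in\Gamma}(\Diamond\gamma\to\Box\Diamond\gamma).$$
The set $\Gamma$ has polynomial size. Bracketing the conjunction evenly gives $m$ height $O(\log n)$. We claim that the following hold throughout $\M$:
\begin{enumerate}
\item[(i)] $\Diamond m$;
\item[(ii)] $m\to(\psi\lra\psi^\flat)$, for every subformula $\Diamond\psi$ of $\phi$.
\end{enumerate}

For (i), given $s$, choose $t\in R(s)$ at which as few formulas $\Diamond\gamma\in\Gamma$ as possible are true. Let $t'\in R(t)$. By transitivity $t'\in R(s)$, and each $\Diamond\gamma$ true at $t'$ is true at $t$. By minimality the same formulas $\Diamond\gamma\in\Gamma$ hold at both. So $m$ holds at $t$.

For (ii), let $m$ hold at $s$. The set $C=\{s\}\cup R(s)$ is closed under $R$. By $m$ and transitivity, each $\Diamond\gamma\in\Gamma$ is constant on $C$. Let $\N$ be the uniform model on $C$ with the inherited valuation and the relation $C\times R(s)$. Call a formula {\em stable} if it has the same truth value in $\M$ and $\N$ at every world of $C$.

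Every member of $\Gamma$ is stable, by induction. Indeed, in both models $\Diamond\gamma\in\Gamma$ holds at a world of $C$ iff $\gamma$ holds somewhere in $R(s)$. Every subformula of $\phi$ is stable too, by a second induction. In the step for $\Diamond\psi$, both $\psi$ and $\psi^\flat$ are stable and they agree in $\N$. So they agree on $C$ in $\M$. Then $\Diamond\psi$ agrees on $C$ with the stable formula $\Diamond\psi^\flat$ in both models, and is itself stable. The agreement of $\psi$ and $\psi^\flat$ at $s$ proves (ii).

By (i), every world sees a world where $\psi\land\neg m$ is false. So $\Diamond(\psi\land\neg m)$ is equivalent to $\nabla(\psi\land\neg m)$. With (ii), we obtain
$$\Diamond\psi\ \lra\ \nabla(\psi\land\neg m)\lor\Diamond(m\land\psi^\flat)$$
for each subformula $\Diamond\psi$ of $\phi$. Let $\sigma$ fix variables, commute with $\neg$ and $\land$, and satisfy
$$\sigma(\Diamond\psi)=\nabla(\sigma(\psi)\land\neg\tau(m))\lor\tau(\Diamond(m\land\psi^\flat)).$$
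Then $\sigma(\phi)$ is equivalent to $\phi$. Each clause uses its recursive arguments once and adds polynomially many symbols, so $\sigma(\phi)$ has polynomial length.

Over reflexive transitive models, define $\tau$ by $\Diamond\chi\lra\chi\lor\nabla\chi$ instead. Then $\bullet$ does not occur in $\sigma(\phi)$.
\end{proof}

\subsection{The modal cube}\label{sec.cube}

\begin{theorem}
Let $\mathcal C$ be the class of models defined by some selection from seriality, reflexivity, symmetry, transitivity and Euclideanity.
\begin{enumerate}
\item If the selection contains neither seriality nor reflexivity, then $\Diamond\top$ has no equivalent in $\La(\nabla,\bullet)$ over $\mathcal C$.
\item Otherwise, let $f(n)$ be the least number such that every $\La(\Diamond)$-formula of length at most $n$ has an equivalent over $\mathcal C$ in $\La(\nabla,\bullet)$ of length at most $f(n)$. If the selection contains transitivity or Euclideanity, then $f(n)=n^{O(1)}$. If it contains neither, then $f(n)=2^{\Theta(n)}$.
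\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 is the example in~\cite[Sec.~3]{Fan}. The two one-world frames belong to the class, and all formulas $\nabla\psi$ and $\bullet\psi$ are false in both. In item 2, the polynomial bound is Theorem~\ref{thm.poly}. In the remaining case $\mathcal C$ contains all reflexive symmetric models. The lower bound is then Theorem~\ref{thm.sym}, and the upper bound is given by $\tau$.
\end{proof}

\section{Concluding words}

Over serial models, {\bf NAD} can be strengthened to an outright definition of necessity. It can be strengthened further to a translation of polynomial length for D4, S4, D5, D45 and S5, but not for D, T, DB or TB. Over reflexive models, the seven languages with modalities among $\Diamond$, $\nabla$, $\bullet$ have one expressive power and seven different degrees of succinctness. Over reflexive transitive models, Proposition~\ref{prop.acc} and Theorem~\ref{thm.poly} show that $\La(\nabla,\bullet)$ is strictly more succinct than $\La(\Diamond)$. These results concern formulas written out as trees; if repeated subformulas may be shared, then $\tau$ is linear.

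We have not determined the exact base of the exponential in Theorem~\ref{thm.main}. We also leave open whether Theorem~\ref{thm.sym} survives the addition of a primitive biconditional, and whether accident alone admits a polynomial translation of necessity over reflexive transitive models.

\end{document}
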